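# The Worst Case Risk of Maximum Likelihood for All Separable Functionals of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case bias and squared error risk of the maximum likelihood estimator (MLE) of every functional $F(P)=\sum_{i=1}^S f_i(p_i)$ with bounded $f_i$, for every sample size $n$ and alphabet size $S$. The answer is an explicit expression in two local moduli of smoothness. It is accurate up to absolute constants, which depend on none of $F$, $n$ and $S$. No continuity, convexity or symmetry is assumed. Jiao, Venkat, Han, and Weissman obtained the order of this risk for the Shannon entropy and for each fixed power sum $\sum_i p_i^\alpha$, with constants depending on $\alpha$.

For these functionals we deduce rates that hold uniformly in $\alpha$, $n$ and $S$. We also find the exact leading constants when $1\ll S\ll n$. For the entropy, the risk is $(1+o(1))\big(\kappa_1^2S^2/n^2+(\ln S)^2/(4n)\big)$, where $\kappa_1\approx0.580$.

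The main tool is a converse inequality for Bernstein polynomials that holds with one constant for all nonnegative affine weights.

## I. Introduction

Entropies, diversity indices, and divergences from a known reference distribution all have the *separable* form
$$F(P)=\sum_{i=1}^S f_i(p_i). \tag{1}$$
The best known examples are the Shannon entropy $H(P)=-\sum_i p_i\ln p_i$ and the power sums $F_\alpha(P)=\sum_i p_i^\alpha$, $\alpha>0$. Given $n$ independent samples from $P$, the default estimate of $F(P)$ is the MLE $F(P_n)$, where $P_n$ is the empirical distribution. How large can its error be when $S$ is not fixed?

The study of this question goes back to Miller's expansion of the bias of $H(P_n)$ [2]. Paninski [3] identified the bias with an error of Bernstein polynomial approximation, and showed that $H(P_n)$ is consistent only when $n\gg S$. The work closest to ours is that of Jiao, Venkat, Han, and Weissman [1]. They found the order of the worst case risk for $H$ when $n\gtrsim S$ (see also [4]), for $F_\alpha$ with $\alpha<1$ when $n\ge S$, for $1<\alpha<3/2$ when $S\gtrsim n$, and for $\alpha\ge3/2$. Their upper bounds use general tools from approximation theory. Their bias lower bounds use the signs of higher derivatives of $x^\alpha$ and $x\ln x$, and the ratio of the upper to the lower bounds depends on $\alpha$.

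Much of the related literature concerns estimators that improve on the MLE [4]–[6]. Fukuchi and Sakuma [7] extended that theory, and the analysis of the MLE for $\alpha\ge3/2$, to functions whose derivatives diverge like those of $x^\alpha$. Hashino and Tsukuda [8] computed the asymptotic bias of $H(P_n)$ at a fixed distribution with regularly varying tail. For large $\alpha$, the bound of [1] is of order $\alpha^2/n+\alpha^4/n^2$. Wang [9] proved a minimax lower bound of order $\alpha/n$ and attained it for $\alpha\lesssim n\lesssim\alpha^{3-o(1)}$, with an estimator derived from quantum algorithms.

Our main contribution is a formula for the worst case risk of the MLE that applies to every bounded functional (1), up to absolute constants (Theorems 1 and 2). We also sharpen the results of [1] for the functionals considered there. Theorem 3 removes the restrictions on $(n,S)$ and the dependence of the constants on $\alpha$. Theorem 4 replaces the constants by $1+o(1)$ when $1\ll S\ll n$.

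Section II fixes notation and Section III states the results. Section IV describes the tools, and Sections V and VI prove the upper and lower bounds. The lemmas are proved in the appendices.

## II. Preliminaries

Let $\mathcal M_S$ be the set of distributions on $\{1,\dots,S\}$. We observe $Z_1,\dots,Z_n$ i.i.d. from $P\in\mathcal M_S$. Let $X_i$ be the count of symbol $i$, $\hat p_i=X_i/n$, and $P_n=(\hat p_1,\dots,\hat p_S)$. Throughout, the functions $f_i:[0,1]\to\mathbb R$ in (1) are bounded. Put
$$b_n(F)=\sup_{P\in\mathcal M_S}|\mathbb E_PF(P_n)-F(P)|,\qquad R_n(F)=\sup_{P\in\mathcal M_S}\mathbb E_P\big(F(P_n)-F(P)\big)^2.$$

Write $\pi_{n,k}(x)=\binom nkx^k(1-x)^{n-k}$. The Bernstein polynomial of $f$ is $B_nf=\sum_kf(k/n)\pi_{n,k}$, so that $\mathbb E_PF(P_n)=\sum_iB_nf_i(p_i)$. The operator $B_n$ is positive, fixes affine functions, and preserves the values at $0$ and $1$.

Let $\varphi(x)=\sqrt{x(1-x)}$. For $0<x<1$ define
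$$\omega_1(f;x)=\sup_{0\le y\le1}\frac{|f(y)-f(x)|}{\sqrt{1+n(y-x)^2/\varphi^2(x)}},$$
$$\omega_2(f;x)=\sup_{0\le y_0<x<y_1\le1}\frac{\Big|\frac{y_1-x}{y_1-y_0}f(y_0)+\frac{x-y_0}{y_1-y_0}f(y_1)-f(x)\Big|}{1+n(x-y_0)(y_1-x)/\varphi^2(x)},$$
and set both to zero at $x\in\{0,1\}$. They depend on $n$ and are seminorms in $f$. Equivalently, $\omega_2(f;x)$ is the least constant for which
$$|\mathbb Ef(Y)-f(x)|\le\omega_2(f;x)\Big(1+\frac{n\,\mathsf{Var}\,Y}{\varphi^2(x)}\Big) \tag{2}$$
for all two-valued $Y\in[0,1]$ with mean $x$. These moduli are local relatives of those of Ditzian and Totik [10]. Second differences with unequal steps are used systematically by Păltănea [11].

For the functional (1), with $\mathrm{id}(x)=x$, let
$$\Omega_2=\sup_{P\in\mathcal M_S}\sum_i\omega_2(f_i;p_i),\qquad \Omega_1^2=\inf_{c\in\mathbb R}\ \sup_{P\in\mathcal M_S}\sum_i\omega_1(f_i-c\,\mathrm{id};p_i)^2.$$
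The infimum reflects the fact that subtracting $c\,\mathrm{id}$ from every $f_i$ changes $F$ by a constant.

Two inequalities simplify these quantities when all $f_i$ coincide. Let $w(x)=S\wedge x^{-1}$, a weight that appears in the bias bounds of [3]. For $S\ge2$ and any $\phi\ge0$,
$$\tfrac12\sup_xw(x)\phi(x)\le\sup_{P\in\mathcal M_S}\sum_i\phi(p_i)\le2\sup_xw(x)\phi(x). \tag{3}$$
For the left inequality, give mass $x$ to $(S-1)\wedge\lfloor1/x\rfloor$ symbols. For the right one, use $1/w(x)\le x+1/S$.

Next, if $f(0)=f(1)$, then for every $c$,
$$\omega_1(f;x)\le\omega_1(f-c\,\mathrm{id};x)+3\varphi(x)\,\omega_1(f-c\,\mathrm{id};1/2). \tag{4}$$
Indeed, $\omega_1(\mathrm{id};x)\le\varphi(x)/\sqrt n$, and the choices $y=0,1$ give $|c|\le2\sqrt{1+n}\,\omega_1(f-c\,\mathrm{id};1/2)$.

*Notation:* $\wedge$ and $\vee$ denote minimum and maximum. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants in all our statements and proofs. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\alpha$.

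## III. Main results

### A. Estimating a general $F(P)$

**Theorem 1 (Upper bounds).** For all $n\ge1$, $S\ge2$ and bounded $f_1,\dots,f_S$,
$$b_n(F)\le2\,\Omega_2,\qquad\sup_{P\in\mathcal M_S}\mathsf{Var}_P\,F(P_n)\le4\,\Omega_1^2.$$

**Theorem 2 (Lower bounds).** For all $n\ge1$, $S\ge3$ and bounded $f_1,\dots,f_S$,
$$b_n(F)\ge\frac{\Omega_2}{3200},\qquad R_n(F)\ge\frac{\Omega_1^2}{11000}.$$

We have not optimized the constants. When $S=2$ the two summands in (1) can cancel, so we first replace $(f_1,f_2)$ by $(f_1(x)+f_2(1-x),\,0)$. Theorem 2 then applies, because adding a third symbol with $f_3=0$ changes none of the quantities in it.

**Corollary 1.** With this convention for $S=2$, every functional (1) satisfies
$$b_n(F)\asymp\Omega_2,\qquad R_n(F)\asymp\Omega_2^2+\Omega_1^2.$$
Consequently $(n/m)^2R_n(F)\lesssim R_m(F)\lesssim R_n(F)$ whenever $m\ge n$.

The last assertion holds because $\omega_2$ and $\omega_1^2$ are nonincreasing in $n$, while $n\omega_2$ and $n\omega_1^2$ are nondecreasing. Thus, however irregular the $f_i$ may be, no special sample size makes the MLE much better than it is at comparable sizes.

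For symmetric functionals the formula becomes one-dimensional. The next statement follows from (3), (4) and $w\varphi^2\le1$. Its normalization can always be arranged by subtracting an affine function from $f$.

**Corollary 2.** Let $F(P)=\sum_if(p_i)$, where $f$ is bounded and $f(0)=f(1)=0$. For $S\ge3$,
$$b_n(F)\asymp\sup_xw(x)\omega_2(f;x),\qquad R_n(F)\asymp\sup_xw(x)^2\omega_2(f;x)^2+\sup_xw(x)\omega_1(f;x)^2.$$
The upper bounds also hold for $S=2$.

### B. Estimating $F_\alpha(P)$ and $H(P)$

To treat the entropy and the power sums together, let
$$\ln_\alpha t=\int_1^ts^{-\alpha}ds,\qquad\ell_\alpha(x)=-x\ln_\alpha(1/x),\qquad G_\alpha(P)=\sum_i\ell_\alpha(p_i),$$
with $\ell_\alpha(0)=0$. Then $\ell_1(x)=x\ln x$, and $\ell_\alpha(x)=(x^\alpha-x)/(\alpha-1)$ for $\alpha\ne1$. Hence
$$R_n(H)=R_n(G_1),\qquad R_n(F_\alpha)=(\alpha-1)^2R_n(G_\alpha).$$

**Theorem 3 (Rates uniform in $\alpha$).** Let $n\ge1$ and $S\ge2$.

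1. For $0<\alpha\le2$, we have $b_n(G_\alpha)\asymp\beta$ and $R_n(G_\alpha)\asymp\beta^2+(\ln_\alpha S)^2/n$, where
$$\beta=\begin{cases}Sn^{-\alpha}\vee S^{2-\alpha}n^{-1},&S\le n,\\ n^{1-\alpha}\big(1+\ln_\alpha(S/n)\big),&S\ge n.\end{cases}$$
2. For $\alpha\ge2$, we have $R_n(F_\alpha)\asymp1\wedge(\alpha/n)$.

For fixed $1<\alpha<3/2$, the risk therefore has order $(S\wedge n)^{4-2\alpha}/n^2+1/n$. The parametric rate holds exactly when $S=O(n^{1/(4-2\alpha)})$, a threshold that the bounds of [1] do not determine. Part 2 shows that the MLE attains Wang's minimax lower bound [9, Thm. 1.2] for all large $\alpha$ and all $n\gtrsim\alpha$, without the restriction $n\lesssim\alpha^{3-o(1)}$.

We turn to leading constants. For $\alpha\le1$ and $N_\lambda\sim\mathsf{Poi}(\lambda)$, let
$$\psi_\alpha(\lambda)=\mathbb E\ell_\alpha(N_\lambda)-\ell_\alpha(\lambda),\qquad\kappa_\alpha=\sup_{\lambda>0}\psi_\alpha(\lambda).$$
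For $\alpha>1/2$, $\alpha\ne1$, let
$$\gamma_\alpha=\frac{\alpha^2}{(\alpha-1)^2},\qquad\chi_\alpha(z)=\gamma_\alpha z^{2\alpha-1}(1-z),\qquad\nu_\alpha=\max_{[0,1]}\chi_\alpha=\gamma_\alpha\frac{(2\alpha-1)^{2\alpha-1}}{(2\alpha)^{2\alpha}}.$$

**Theorem 4 (Exact constants).** Fix $\alpha>0$, and let $S\to\infty$ and $S/n\to0$. Then $R_n(G_\alpha)=(1+o(1))\Lambda$, where
$$\Lambda=\begin{cases}
\dfrac{\kappa_\alpha^2S^2}{n^{2\alpha}},&0<\alpha\le\frac12,\\[3mm]
\displaystyle\max_{0\le\theta\le1}\Big\{\frac{\kappa_\alpha^2(\theta S)^2}{n^{2\alpha}}+\frac{\nu_\alpha((1-\theta)S)^{2-2\alpha}}{n}\Big\},&\frac12<\alpha<1,\\[3mm]
\dfrac{\kappa_1^2S^2}{n^2}+\dfrac{(\ln S)^2}{4n},&\alpha=1,\\[3mm]
\displaystyle\max_{0\le z\le1}\Big\{\frac{\alpha^2z^{2\alpha-2}S^{4-2\alpha}}{4n^2}+\frac{\chi_\alpha(1-z)}{n}\Big\},&\alpha>1.
\end{cases}$$

For $\alpha\le1$, Theorem 3 shows that $S/n\to0$ is necessary for the risk to vanish. For $\alpha\ge3/2$, the last line reduces to $(1+o(1))\nu_\alpha/n$.

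We have $\kappa_1\ge\psi_1(1)>0.57$, and numerically $\kappa_1\approx0.580$. So Miller's term $(S-1)/(2n)$ understates the worst case bias even to first order. For the entropy, one distribution asymptotically maximizes both the bias and the variance. For $1/2<\alpha<1$ the two compete for symbols, and for $1<\alpha<3/2$ they compete for probability mass.

| Functional | Result in [1] | Result here |
|---|---|---|
| Any bounded separable $F$ | tools for upper bounds | risk up to absolute constants, all $n,S$ |
| $H$ | order, $n\ge15S$ | order, all $n,S$ |
| $F_\alpha$, $\alpha<1$ | order for fixed $\alpha$, $n\ge S$ | order uniformly in $\alpha$, all $n,S$ |
| $F_\alpha$, $1<\alpha<3/2$ | order for fixed $\alpha$, $S\gtrsim n$ | order uniformly in $\alpha$, all $n,S$ |
| $F_\alpha$, $\alpha\ge3/2$ | order $1/n$ for fixed $\alpha$ | $1\wedge(\alpha/n)$ |
| $H$ and $F_\alpha$, $1\ll S\ll n$ | no leading constant | exact leading constant |

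*Table I. Worst case squared error risk of the MLE.*

## IV. Fundamental ideas of the analysis

### A. Variance

In [1], negative association is used to bound the variance of a sum of increasing functions of the counts. Monotonicity can be dropped at the cost of a factor of two.

**Lemma 1.** For arbitrary real functions $\phi_i$, $\ \mathsf{Var}\sum_i\phi_i(X_i)\le2\sum_i\mathsf{Var}\,\phi_i(X_i)$.

The proof combines an orthogonal expansion with the Schur product theorem, a device used for nonlinear correlation matrices in [12].

### B. Bias

The constraint $\sum_ip_i=1$ makes affine majorants natural, since their values at the $p_i$ are easy to sum. They also control the two moduli.

**Lemma 2.** Let $v\ge0$ be affine on $[0,1]$.

1. If $|h|\le v$, then $\omega_2(h;x)\le2v(x)$.
2. If $h\in C^2[0,1]$ and $\varphi^2|h''|\le v$, then $\omega_2(h;x)\le v(x)/n$.
3. If $h\in C^1[0,1]$ and $\varphi^2(h')^2\le v$, then $\omega_1(h;x)^2\le4v(x)/n$.

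The difficult direction is to recover smoothness from a small bias, since $B_nf-f$ may vanish at a point through cancellation. The following lemma does this.

**Lemma 3 (Converse inequality with affine weights).** Let $n\ge1$, and let $v\ge0$ be affine. If $|B_nf-f|\le v$ on $[0,1]$, then $\omega_2(f;x)\le93\,v(x)$ on $[0,1]$.

For constant $v$, this is a form of the strong converse inequality conjectured by Ditzian and Ivanov [13] and proved by Totik [14] and by Knoop and Zhou [15]. See [16] for explicit constants, and [17] for a related operator with power weights. Applying the unweighted inequality to each symbol can lose a factor of $S$, so we need uniformity in $v$.

Our proof is self-contained. It smooths $f$ by iterating $B_n$, as in [13] and [15], and then argues at a point of maximum, in the spirit of [14].

### C. Lower bounds

The bias and the variance of $F(P_n)$ involve all symbols at once. The next two lemmas convert bounds over the simplex into affine majorants for the individual symbols, whose total size does not grow with $S$.

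**Lemma 4.** Let $S\ge3$. Let $g_1,\dots,g_S$ be bounded, with $g_i(0)=0$ and $|\sum_ig_i(p_i)|\le b$ on $\mathcal M_S$. Then there are $\delta_i\ge0$ with $\sum_i\delta_i\le20b$ such that
$$|g_i(x)|\le\delta_i+14bx\qquad(0\le x\le1).$$

**Lemma 5.** Let $S\ge3$, and suppose that $\sum_{i<j}p_ip_j\big(u_i(p_i)-u_j(p_j)\big)^2\le s^2$ on $\mathcal M_S$. Then there are $c\in\mathbb R$ and $\epsilon_i\ge0$ with $\sum_i\epsilon_i\le24s^2$ such that
$$\varphi^2(x)(u_i(x)-c)^2\le\epsilon_i+32s^2x\qquad(0\le x\le1).$$

Lemma 4 supplies the hypothesis of Lemma 3. The hypothesis of Lemma 5 will come from the Cramér–Rao inequality.

## V. Proofs of the upper bounds

### A. Bounding the bias and the variance of $F(P_n)$

A finitely supported law $\mu$ with mean $x$ is a mixture of the point mass at $x$ and of two-point laws with mean $x$. The pair $y_0<x<y_1$ receives weight proportional to $(y_1-y_0)\mu(y_0)\mu(y_1)$. So (2) holds for every finitely supported $Y$ with mean $x$.

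Taking $Y=\hat p_i$ gives $|B_nf_i(p_i)-f_i(p_i)|\le2\omega_2(f_i;p_i)$. Summing over $i$ yields $b_n(F)\le2\Omega_2$.

For any $c$, put $\bar f_i=f_i-c\,\mathrm{id}$. By Lemma 1 and the definition of $\omega_1$,
$$\mathsf{Var}\,F(P_n)\le2\sum_i\mathbb E\big(\bar f_i(\hat p_i)-\bar f_i(p_i)\big)^2\le4\sum_i\omega_1(\bar f_i;p_i)^2. \tag{5}$$
This proves Theorem 1. ∎

### B. Upper bounds uniform in $\alpha$

Write $\ell=\ell_\alpha$, so that $\ell''(x)=\alpha x^{\alpha-2}$. For $x>0$ and $y\ge0$, let
$$D(y,x)=\ell(y)-\ell(x)-\ell'(x)(y-x)=\alpha(y-x)^2\int_0^1(1-t)\big((1-t)x+ty\big)^{\alpha-2}dt. \tag{6}$$
In the first two parts below we assume $\alpha\le2$. Dropping $ty$ in (6) then gives
$$0\le D(y,x)\le x^{\alpha-2}(y-x)^2. \tag{7}$$
We also use, for $s,t\ge1$,
$$\ln_\alpha(st)=\ln_\alpha s+s^{1-\alpha}\ln_\alpha t,\qquad t^{1-\alpha}\le1+\ln_\alpha t,\qquad\ln_\alpha2\ge\tfrac12. \tag{8}$$

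*1) Bias.* We show that $w(x)\omega_2(\ell;x)\le\beta$.

Let $x\ge1/n$. By (7), $\omega_2(\ell;x)\le x^{\alpha-1}/n$. If $S\ge n$, then $w(x)x^{\alpha-1}/n\le n^{1-\alpha}$. If $S\le n$, this function is largest at $x=1/n$ or at $x=1/S$, where it equals $Sn^{-\alpha}$ and $S^{2-\alpha}/n$ respectively.

Now let $x=1/(nt)$ with $t\ge1$. The function $\ell(y)/y$ has derivative $y^{\alpha-2}$ and is therefore concave. Its tangent at $1/n$ gives
$$\ell(y)\le-y\ln_\alpha n+n^{2-\alpha}y(y-1/n).$$
For $Y$ with mean $x$ we have $\mathbb EY(Y-1/n)\le\mathsf{Var}\,Y$. With (8), this gives
$$0\le\mathbb E\ell(Y)-\ell(x)\le xn^{1-\alpha}\ln_\alpha t+n^{2-\alpha}\,\mathsf{Var}\,Y.$$
It follows that
$$w(x)\omega_2(\ell;x)\le n^{1-\alpha}\Big(1\wedge\frac S{nt}\Big)(1+\ln_\alpha t).$$
By (8), $(1+\ln_\alpha t)/t$ is nonincreasing. So the right side is largest at $t=1\vee(S/n)$, where it is at most $\beta$.

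*2) Variance.* By convexity, every chord of $\ell$ on $[0,1]$ with one end at $x$ has slope between $\ell(x)/x$ and $\ell'(1)=1$. Therefore
$$\omega_1(\ell;x)\le\sqrt{x/n}\,\big(1\vee\ln_\alpha(1/x)\big). \tag{9}$$

Let $\alpha\ge1/2$. For $x\ge1/S$, the last factor is at most $2\ln_\alpha S$. For $x=1/(St)$ with $t\ge1$, it is at most $7\sqrt t\,\ln_\alpha S$, by (8) and $\ln_\alpha t\le2\sqrt t$. In both cases $w(x)\omega_1(\ell;x)^2\le49(\ln_\alpha S)^2/n$.

Let $\alpha\le1/2$. We claim that
$$\omega_1(\ell;x)\le4n^{-\alpha}. \tag{10}$$
For $x\ge1/n$, this follows from (9) and $\ln_\alpha(1/x)\le2x^{\alpha-1}$. For $x\le1/n$, use $n/\varphi^2(x)\ge n^2$ and
$$|\ell(y)-\ell(x)|\le4|y-x|^\alpha\le4n^{-\alpha}(1\vee n|y-x|).$$
Hence $w\omega_1^2\le16Sn^{-2\alpha}\le16\beta^2$. For $S\ge n$ the last step uses $\beta\ge S^{1-\alpha}$, which follows from (8).

Corollary 2 now gives the upper bounds in part 1 of Theorem 3.

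*3) The case $\alpha\ge2$.* Let $f(x)=x^\alpha$. For $r\ge1$, convexity gives $rx^{r-1}(1-x)\le1$. Taking $r=\alpha-1$ and $r=\alpha$, we get $\varphi^2f''\le\alpha x$ and $\varphi^2(f')^2\le\alpha x$. By Lemma 2, $\Omega_2\le\alpha/n$ and $\Omega_1^2\le4\alpha/n$. Theorem 1 and the trivial bound $R_n(F_\alpha)\le1$ give $R_n(F_\alpha)\le1\wedge(20\alpha/n)$. ∎

### C. Upper bounds with exact constants

Let $g=B_n\ell-\ell\ge0$. With sums over the support of $P$, put
$$\mathcal B(P)=\sum_ig(p_i),\qquad\mathcal V(P)=\sum_{i<j}p_ip_j\big(\ell'(p_i)-\ell'(p_j)\big)^2.$$
Thus $\mathcal B(P)$ is the bias, and $\mathcal V(P)$ is the variance of $\ell'(p_{Z_1})$. For $\alpha>1/2$, $\alpha\ne1$,
$$\mathcal V(P)=\gamma_\alpha\Big[\sum_ip_i^{2\alpha-1}-\Big(\sum_ip_i^\alpha\Big)^2\Big]. \tag{11}$$

**Lemma 6.** Fix $\alpha>0$.

1. If $\alpha\le1$, then $0<\kappa_\alpha<\infty$ and $g\le\kappa_\alpha n^{-\alpha}$. For fixed $\lambda>0$, $n^\alpha g(\lambda/n)\to\psi_\alpha(\lambda)$.
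2. If $\alpha\le2$, then $g(x)\le x^{\alpha-1}/n$, and $g(x)=(1+o(1))\alpha x^{\alpha-1}/(2n)$ as $x\to0$ and $nx\to\infty$. If $\alpha\ge2$, then $g(x)\le\alpha x/(2n)$.
3. If $\alpha>1/2$, then uniformly in $P$,
$$\Big|\sqrt{\mathsf{Var}_P\,G_\alpha(P_n)}-\sqrt{\mathcal V(P)/n}\Big|=O\big(\sqrt S\,n^{-(\alpha\wedge1)}\big).$$

For $\alpha\le1/2$, the bias is at most $\kappa_\alpha Sn^{-\alpha}$. By (5) and (10), the variance is at most $64Sn^{-2\alpha}=o(\Lambda)$. This proves the upper bound in that case.

For $\alpha>1/2$, the error in part 3 of Lemma 6 is $o(\sqrt\Lambda)$. When $\alpha\le1$ this uses $S\to\infty$, and when $\alpha>1$ it uses $S=o(n)$. Therefore
$$\sqrt{R_n(G_\alpha)}=\sup_P\sqrt{\mathcal B(P)^2+\mathcal V(P)/n}+o(\sqrt\Lambda). \tag{12}$$
We bound the supremum. Put $\tau=(nS)^{-1/2}$, so that $n\tau\to\infty$ and $S\tau\to0$. All error terms below are uniform in $P$.

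*1) $1/2<\alpha<1$.* Suppose that exactly $\theta S$ symbols have $p_i\le\tau$. Every other symbol has $g(p_i)\le\tau^{\alpha-1}/n=o(n^{-\alpha})$. Hence
$$\mathcal B(P)\le(\theta\kappa_\alpha+o(1))Sn^{-\alpha}.$$
The symbols with $p_i\le\tau$ contribute at most $S\tau^{2\alpha-1}=o(S^{2-2\alpha})$ to the first sum in (11). Let $\sum'$ run over the other $m=(1-\theta)S$ symbols, and define $z$ by $\sum'p_i^\alpha=m(z/m)^\alpha$. The power mean inequality gives $z\le1$ and $\sum'p_i^{2\alpha-1}\le m(z/m)^{2\alpha-1}$. So
$$\mathcal V(P)\le m^{2-2\alpha}\chi_\alpha(z)+o(S^{2-2\alpha})\le\nu_\alpha((1-\theta)S)^{2-2\alpha}+o(S^{2-2\alpha}).$$

*2) $\alpha=1$.* Here $\mathcal B(P)\le\kappa_1S/n$. The maximum of $\mathcal V$ is known [18], and the following estimate suffices:
$$\mathcal V(P)\le\sum_ip_i\Big(\ln\frac1{p_i}-\frac{\ln S}2\Big)^2=\frac{(\ln S)^2}4+\sum_ip_i\ln\frac1{p_i}\ln\frac1{Sp_i}\le\frac{(\ln S)^2}4+\ln S+1.$$
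In the last sum, terms with $p_i\ge1/S$ are nonpositive, and each other term is at most $(\ln S+1)/S$.

*3) $\alpha>1$.* Call a symbol heavy if $p_i>S^{-1/2}$, and let $\sum'$ run over heavy symbols. Let $p_*=\max_ip_i$ and $y=p_*^{1-\alpha}\sum'p_i^\alpha$. Then $y\le\sum'p_i$, and $y\ge p_*$ unless $y=0$. By (11),
$$\mathcal V(P)\le\gamma_\alpha\big[S^{1-\alpha}+p_*^{2\alpha-2}(y-y^2)\big]\le\chi_\alpha(y)+o(1).$$
If $\alpha\ge2$, then $\mathcal B(P)^2=O(n^{-2})$ is negligible.

If $\alpha<2$, we use part 2 of Lemma 6 and the concavity of $x^{\alpha-1}$. There are at most $\sqrt S$ heavy symbols, and they contribute at most $S^{(2-\alpha)/2}/n$ to the bias. Symbols with $p_i\le\tau$ contribute at most $S\tau^{\alpha-1}/n$. Both amounts are $o(S^{2-\alpha}/n)$. The remaining symbols have total mass at most $z=1-y$. Therefore
$$\mathcal B(P)\le\Big(\frac\alpha2z^{\alpha-1}+o(1)\Big)\frac{S^{2-\alpha}}n.$$

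In each case (12) gives $R_n(G_\alpha)\le(1+o(1))\Lambda$. ∎

## VI. Proofs of the lower bounds

### A. Lower bounds for estimation of a general $F(P)$

Put $b=b_n(F)$, $h_i=B_nf_i$ and $g_i=h_i-f_i$. Lemma 4 provides affine functions $v_i(x)=\delta_i+14bx$ with
$$|g_i|\le v_i,\qquad\sum_iv_i(p_i)\le34b\quad\text{for all }P.$$
By Lemma 3, $\Omega_2\le93\cdot34\,b\le3200\,b$. This is the first bound of Theorem 2.

For the second bound, fix $P$ and let $t_i=h_i'(p_i)-\sum_jp_jh_j'(p_j)$. Consider the distributions with masses $p_i(1+\theta t_i)$, for $\theta$ near $0$. At $\theta=0$, the Fisher information of the sample is $n\sum_ip_it_i^2$, and the derivative of $\mathbb EF(P_n)$ is $\sum_ip_it_i^2$. The Cramér–Rao inequality gives
$$\sum_{i<j}p_ip_j\big(h_i'(p_i)-h_j'(p_j)\big)^2=\sum_ip_it_i^2\le n\,\mathsf{Var}_PF(P_n)\le nR_n(F).$$
Apply Lemma 5 with $u_i=h_i'$ and $s^2=nR_n(F)$, and then part 3 of Lemma 2. We obtain a constant $c$ such that, for every $P$,
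$$\sum_i\omega_1(h_i-c\,\mathrm{id};p_i)^2\le\frac{4(24+32)s^2}n=224\,R_n(F).$$

Next, $|g_i(y)-g_i(x)|\le2v_i(x)+14b|y-x|$. The Cauchy–Schwarz inequality gives $\omega_1(g_i;x)^2\le4v_i(x)^2+196b^2\varphi^2(x)/n$. Thus
$$\sum_i\omega_1(g_i;p_i)^2\le(4\cdot34^2+196)b^2=4820\,b^2.$$
Since $f_i=h_i-g_i$ and $b^2\le R_n(F)$, we conclude that
$$\Omega_1^2\le2(224+4820)R_n(F)\le11000\,R_n(F).$$
This proves Theorem 2. ∎

### B. Lower bounds uniform in $\alpha$

Let $S\ge3$. By Corollary 2, it suffices to choose test points in the two moduli.

*1) Bias, $\alpha\le2$.* Take $(y_0,x,y_1)=(0,\frac1{nt},\frac1n)$ with $t=2\vee(S/n)$. The numerator in $\omega_2(\ell;x)$ is $xn^{1-\alpha}\ln_\alpha t$, and the denominator is at most $2$. So
$$w(x)\omega_2(\ell;x)\ge\frac12\Big(1\wedge\frac S{nt}\Big)n^{1-\alpha}\ln_\alpha t.$$
By (8), this is at least $\beta/12$ if $S\ge n$, and at least $Sn^{-\alpha}/8$ if $S\le n$.

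When $S\le n$, the term $S^{2-\alpha}/n$ in $\beta$ matters only if $\alpha\ge1$. In that case take $x=1/S$ and $y_0,y_1=x\mp\varphi(x)/\sqrt n$. These points lie in $[0,2x]$, where $\ell''\ge x^{\alpha-2}/2$. The numerator is at least $x^{\alpha-1}/(8n)$ and the denominator is $2$. Hence $w(x)\omega_2(\ell;x)\ge S^{2-\alpha}/(16n)$.

Together these bounds give $b_n(G_\alpha)\gtrsim\beta$.

*2) Variance term, $\alpha\le2$.* Take $m=S\wedge(n\vee2)$, $x=1/m$ and $y=0$. Then
$$w(x)\omega_1(\ell;x)^2\ge\frac{(\ln_\alpha m)^2}{m+2n}\ge\frac{(\ln_\alpha m)^2}{4n}.$$
By (8), $\ln_\alpha S\le\ln_\alpha m+\beta$. Hence $R_n(G_\alpha)\gtrsim\beta^2+(\ln_\alpha S)^2/n$.

*3) The case $\alpha\ge2$.* For $f(x)=x^\alpha-x$, take $x=1-1/\alpha$ and $y=1$. Since $x\ge1/2$ and $x^{\alpha-1}\le1/2$, we have $|f(x)|\ge1/4$. Therefore
$$\omega_1(f;x)^2\ge\frac1{16\big(1+n/(\alpha-1)\big)}\gtrsim1\wedge\frac\alpha n.$$

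Finally let $S=2$. Apply Theorem 2 and (4) to $\tilde\ell(x)=\ell(x)+\ell(1-x)$. Since $\ell$ is convex and nonpositive on $[0,1]$, we have $\omega_2(\tilde\ell;x)\ge\omega_2(\ell;x)$ and $|\tilde\ell|\ge|\ell|$. Both tests of $\omega_1$ used $y\in\{0,1\}$, where $\tilde\ell$ vanishes. As $w\le2$, the same lower bounds follow. This completes the proof of Theorem 3. ∎

### C. Lower bounds with exact constants

Fix $\lambda>0$ and $z\in(0,1)$, and let $k+m=S-1$ with $m\to\infty$. Let $P$ have $k$ masses equal to $\lambda/n$, $m$ masses equal to $z/m$, and one mass equal to $1-z-k\lambda/n=1-z-o(1)$.

In $\mathcal V(P)$, keep only the pairs formed by the last symbol and a symbol of the second group. This gives
$$\mathcal V(P)\ge(1-o(1))\cdot\begin{cases}m^{2-2\alpha}\chi_\alpha(z),&\frac12<\alpha<1,\\ z(1-z)(\ln m)^2,&\alpha=1,\\ \chi_\alpha(1-z),&\alpha>1.\end{cases}$$
Since $g\ge0$, Lemma 6 gives
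$$\mathcal B(P)\ge(1-o(1))\cdot\begin{cases}k\,\psi_\alpha(\lambda)\,n^{-\alpha},&\alpha\le1,\\ \frac\alpha2z^{\alpha-1}m^{2-\alpha}/n,&1<\alpha<2.\end{cases}$$

Choose $\lambda$ with $\psi_\alpha(\lambda)$ arbitrarily close to $\kappa_\alpha$ when $\alpha\le1$. Choose the other parameters as follows.

- For $\alpha\le1/2$ and for $\alpha=1$, take $m=\lceil S/\ln S\rceil$ and $z=1/2$.
- For $1/2<\alpha<1$, take $k=\lfloor\theta S\rfloor$ with $\theta\in(0,1)$ fixed, and $z=1-1/(2\alpha)$.
- For $\alpha>1$, take $k=0$. When $\alpha\ge2$, the first term in $\Lambda$ is negligible.

After division by $\Lambda$, the expressions maximized in Theorem 4 are equicontinuous in $\theta$ or $z$. A fixed finite set of interior values therefore approximates each maximum to any prescribed relative accuracy.

Using (12) for $\alpha>1/2$, and the bias alone for $\alpha\le1/2$, we obtain $R_n(G_\alpha)\ge(1-o(1))\Lambda$. This completes the proof of Theorem 4. ∎

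## Appendix A. Auxiliary lemma

Let $n\ge2$, and let $j,k$ range over $\{1,\dots,n-1\}$. For a function $\phi$ on $[0,1]$, put
$$(\Delta\phi)_k=\phi\Big(\frac{k+1}n\Big)-2\phi\Big(\frac kn\Big)+\phi\Big(\frac{k-1}n\Big).$$
Let $W$ have density $1-|t|$ on $[-1,1]$, and let $\sigma_j^2=j(n-j)/n$. With $X\sim\mathsf{Bin}(n,j/n)$, define the nonnegative matrices
$$A_{jk}=\tfrac12\big(\mathbb E|X-k|-|j-k|\big),\qquad T_{jk}=\frac{n-1}n\,\mathbb E\,\pi_{n-2,k-1}\Big(\frac{j+W}n\Big).$$
For an affine $v\ge0$, put
$$q(x)=\frac{v(x)}{\varphi^2(x)}=\frac{v(0)}x+\frac{v(1)}{1-x},\qquad\rho_k=\frac{v(0)}{k+1}+\frac{v(1)}{n-k+1}.$$

**Lemma 7.**

1. For every $\phi$, $(B_n\phi-\phi)(j/n)=(A\Delta\phi)_j$ and $\Delta B_n\phi=T\Delta\phi$.
2. $A_{jk}\le3\sigma_j^2T_{jk}$.
3. $T\rho\le\rho$ entrywise. Moreover, $|\Delta\phi|\le\rho$ implies $\varphi^2|(B_n\phi)''|\le nv$.
4. $(A\rho)_j\ge\frac3{14}v(j/n)$.
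5. If $|\phi|\le v$, then $|(\Delta B_n\phi)_j|\le6v(j/n)/\sigma_j^2$.

## Appendix B. Proofs of main lemmas

### Proof of Lemma 1

Symbols with $p_i\in\{0,1\}$ have constant counts, so we may assume $0<p_i<1$ for all $i$. Let $\xi_{il}=(\mathbf 1\{Z_l=i\}-p_i)/\varphi(p_i)$ and $C_{ij}=\mathbb E\xi_{i1}\xi_{j1}$. For $a\in\mathbb R^S$ and $t_i=a_i/\varphi(p_i)$,
$$a^{\mathsf T}Ca=\sum_{i<j}p_ip_j(t_i-t_j)^2\le2\sum_ip_i(1-p_i)t_i^2=2\|a\|^2.$$
Thus $C$ and $2I-C$ are positive semidefinite, and $C$ has unit diagonal. By the Schur product theorem, $2I-C^{\circ m}=(2I-C)\circ C^{\circ(m-1)}$ is positive semidefinite for every $m\ge1$. Here $\circ$ denotes the entrywise product.

Expand $\phi_i(X_i)=\sum_{J\subseteq\{1,\dots,n\}}a_{iJ}\prod_{l\in J}\xi_{il}$. By independence of the $Z_l$,
$$\mathsf{Var}\sum_i\phi_i(X_i)=\sum_{J\ne\emptyset}\sum_{i,j}a_{iJ}a_{jJ}C_{ij}^{|J|}\le2\sum_i\sum_{J\ne\emptyset}a_{iJ}^2=2\sum_i\mathsf{Var}\,\phi_i(X_i).\qquad∎$$

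### Proof of Lemma 2

Part 1 follows from $\mathbb Ev(Y)=v(x)$ when $\mathbb EY=x$.

For the other parts, the formula for $q=v/\varphi^2$ in Appendix A shows that $q((1-t)x+ty)\le q(x)/(1-t)$. In part 2, Taylor's formula then gives
$$|h(y)-h(x)-h'(x)(y-x)|\le q(x)(y-x)^2.$$
So $|\mathbb Eh(Y)-h(x)|\le q(x)\,\mathsf{Var}\,Y$, which implies the claim. In part 3, the claim follows from
$$|h(y)-h(x)|\le|y-x|\int_0^1\sqrt{\frac{q(x)}{1-t}}\,dt=2\sqrt{q(x)}\,|y-x|.\qquad∎$$

### Proof of Lemma 3

If $n=1$, then $B_1f$ is affine and part 1 of Lemma 2 applies. Let $n\ge2$. By adding an arbitrarily small constant to $v$, we may assume $v>0$.

Put $\phi=B_nf-f$, $h=B_nf$ and $u=\Delta h$. Then $B_nh-h=B_n\phi$, and $|B_n\phi|\le B_nv=v$. Parts 1 and 5 of Lemma 7 give
$$|(Au)_j|\le v(j/n),\qquad|(Tu-u)_j|\le6v(j/n)/\sigma_j^2. \tag{13}$$

Let $M=\max_k|u_k|/\rho_k$. Replacing $f$ by $-f$ if necessary, choose $j$ with $u_j=M\rho_j$. The vector $d=M\rho-u$ is nonnegative. Since $T\rho\le\rho$,
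$$(Td)_j\le M\rho_j-(Tu)_j=u_j-(Tu)_j\le6v(j/n)/\sigma_j^2.$$
Because $d\ge0$, part 2 of Lemma 7 gives $(Ad)_j\le18v(j/n)$. By part 4 and (13),
$$\tfrac3{14}M\,v(j/n)\le M(A\rho)_j=(Ad)_j+(Au)_j\le19\,v(j/n).$$
Hence $M\le89$.

Part 3 of Lemma 7 now gives $\varphi^2|(B_nh)''|\le89nv$. Also $|B_nh-f|=|B_n\phi+\phi|\le2v$. By Lemma 2,
$$\omega_2(f;x)\le\omega_2(B_nh;x)+\omega_2(f-B_nh;x)\le(89+4)\,v(x).\qquad∎$$

### Proof of Lemma 4

We first bound $K=\max_i\sup_x|g_i(x)|$, using the doubling argument of Hyers [19]. Take distinct symbols $i,j,k$, and compare the distributions $(x,y,1-x-y)$ and $(x+y,0,1-x-y)$ on them. This gives
$$|g_i(x)+g_j(y)-g_i(x+y)|\le2b.$$
Setting $x=0$ yields $|g_j-g_i|\le2b$. Setting $y=x$ then yields $|2g_i(x)-g_i(2x)|\le4b$. So $|g_i|\le2b+K/2$ on $[0,1/2]$ for every $i$. Since $|g_i(x)+g_j(1-x)|\le b$, we get $K\le3b+K/2$, that is, $K\le6b$.

If $I\subseteq\{2,\dots,S\}$ and $\sum_{i\in I}x_i\le1$, give the remaining mass to symbol $1$. This shows that $|\sum_{i\in I}g_i(x_i)|\le7b$.

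Now take any $(x_1,\dots,x_S)\in[0,1]^S$. Split $\{2,\dots,S\}$ into two classes according to the sign of $g_i(x_i)$. Within each class, start from singletons and merge two groups whenever their combined mass is at most $1$. At the end, each class has at most one group of mass at most $1/2$. So there are at most $2+2\sum_ix_i$ groups, and
$$\sum_i|g_i(x_i)|\le6b+7b\Big(2+2\sum_ix_i\Big)=20b+14b\sum_ix_i.$$
The $x_i$ vary independently, so $\delta_i=\sup_x(|g_i(x)|-14bx)$ has the required properties. ∎

### Proof of Lemma 5

Take $s\ge0$ and $c=u_1(1/2)$. The uniform distribution on $\{1,j\}$ shows that $|u_j(1/2)-c|\le2s$.

Suppose that $|I|\le S-2$ and $\sum_{i\in I}x_i\le1/2$. Give mass $1/2$ to a symbol $j\notin I$, and the remaining mass to another symbol outside $I$. The hypothesis gives $\sum_{i\in I}x_i(u_i(x_i)-u_j(1/2))^2\le2s^2$. Therefore
$$\sum_{i\in I}x_i(u_i(x_i)-c)^2\le8s^2. \tag{14}$$

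If $x>1/2$, the distribution $(x,1-x)$ on $\{i,j\}$ gives $\varphi(x)|u_i(x)-u_j(1-x)|\le s$. Together with (14) for $I=\{j\}$, this yields
$$\varphi^2(x)(u_i(x)-c)^2\le(1+\sqrt8)^2s^2\le32s^2x. \tag{15}$$

Take any $(x_1,\dots,x_S)\in[0,1]^S$, and let $L=\{i:x_i\le1/2\}$. Merging as in the previous proof, divide $L\setminus\{1,2\}$ into at most $1+4\sum_{i\in L}x_i$ groups of mass at most $1/2$. Treat the elements of $L\cap\{1,2\}$ as singleton groups. By (14) and (15),
$$\sum_i\varphi^2(x_i)(u_i(x_i)-c)^2\le24s^2+32s^2\sum_ix_i.$$
Now set $\epsilon_i=\sup_x\big(\varphi^2(x)(u_i(x)-c)^2-32s^2x\big)$. ∎

### Proof of Lemma 6

Let $X\sim\mathsf{Bin}(n,x)$ and $\lambda=nx$. By (6), $g(x)=\mathbb ED(X/n,x)=n^{-\alpha}\mathbb ED(X,\lambda)$. We use the bound $\mathbb E(X-\lambda)^4\le3\lambda^2+\lambda$.

*Part 1.* The function $\psi_\alpha(\lambda)=\mathbb ED(N_\lambda,\lambda)$ is positive and extends continuously to $\lambda=0$. By (7) it is at most $\lambda^{\alpha-1}$. So $0<\kappa_\alpha<\infty$.

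A convex $\phi$ satisfies $\phi(k)\ge\phi(0)+k(\phi(1)-\phi(0))$ for all integers $k\ge0$. Hence replacing a Bernoulli summand of $X$ by a Poisson variable with the same mean cannot decrease the expectation of a convex function. Doing this $n$ times gives $n^\alpha g(\lambda/n)\le\psi_\alpha(\lambda)$. This standard comparison is also used in [8]. The matching lower limit follows from the Poisson limit theorem and Fatou's lemma.

*Part 2.* The upper bounds follow from (7) when $\alpha\le2$, and from $\ell''\le\alpha$ on $[0,1]$ when $\alpha\ge2$.

For $\alpha\le2$, (6) and (7) give $D(y,x)=x^{\alpha-2}(y-x)^2r(y/x)$, where $0\le r\le1$, $r$ is continuous at $1$, and $r(1)=\alpha/2$. As $\lambda\to\infty$, $X/\lambda\to1$ in probability. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(X-\lambda)^2\,|r(X/\lambda)-\alpha/2|\big]=o(\lambda).$$
Thus $g(x)=\big(\frac\alpha2(1-x)+o(1)\big)x^{\alpha-1}/n$.

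*Part 3.* With sums over the support of $P$,
$$G_\alpha(P_n)-G_\alpha(P)=\sum_i\ell'(p_i)(\hat p_i-p_i)+\sum_iD(\hat p_i,p_i).$$
The first sum has variance $\mathcal V(P)/n$. By Lemma 1, it suffices to show that $\mathbb ED(X/n,x)^2=O(n^{-2(\alpha\wedge1)})$ uniformly in $x$.

For $\alpha\ge2$, this follows from $0\le D(y,x)\le\frac\alpha2(y-x)^2$. For $\alpha\le2$ and $\lambda\ge1$, (7) gives the bound $4x^{2\alpha-2}/n^2\le4n^{-2(\alpha\wedge1)}$. For $\alpha\le2$ and $\lambda\le1$,
$$n^{2\alpha}\,\mathbb ED(X/n,x)^2\le3\big(\mathbb E\ell(X)^2+\ell(\lambda)^2+\lambda\ell'(\lambda)^2\big)=O(1).$$
The last step uses $0\le\ell(k)\le k^2$ for integers $k\ge0$, and $\alpha>1/2$. ∎

## Appendix C. Proof of the auxiliary lemma

*Part 1.* On $\{0,\dots,n\}$, the functions $m\mapsto\phi(m/n)$ and $m\mapsto\frac12\sum_k(\Delta\phi)_k|m-k|$ have the same second differences. They therefore differ by an affine function, and taking expectations gives the first identity.

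For the second, combine
$$(B_n\phi)''=n(n-1)\sum_k(\Delta\phi)_k\,\pi_{n-2,k-1} \tag{16}$$
with the formula $(\Delta h)_j=n^{-2}\,\mathbb Eh''((j+W)/n)$, valid for $h\in C^2[0,1]$.

*Part 2.* Both sides are invariant under $(j,k)\mapsto(n-j,n-k)$, so assume $k\ge j$. Let $x=j/n$. The identity
$$(m-j)\pi_{n,m}(x)=\sigma_j^2\big(\pi_{n-1,m-1}(x)-\pi_{n-1,m}(x)\big)$$
telescopes when summed over $m>k$. Hence
$$A_{jk}=\mathbb E(X-k)_+\le\mathbb E\big[(X-j)\mathbf 1\{X>k\}\big]=\sigma_j^2\pi_{n-1,k}(x)\le\sigma_j^2\,\frac{n-1}n\,\pi_{n-2,k-1}(x).$$
The last step uses $\pi_{n-1,k}(x)=\frac{(n-1)x}k\pi_{n-2,k-1}(x)$ and $x\le k/n$. For $0\le t\le1$,
$$\frac{\pi_{n-2,k-1}((j+t)/n)}{\pi_{n-2,k-1}(j/n)}\ge\Big(1-\frac t{n-j}\Big)^{n-j}\ge1-t.$$
Integrating against the density of $W$ on $[0,1]$ gives $T_{jk}\ge\frac13\cdot\frac{n-1}n\pi_{n-2,k-1}(x)$, which proves the claim.

*Part 3.* By linearity and reflection, it suffices to estimate the sums involving $\rho$ when $v(0)=1$ and $v(1)=0$. With $s=nx$,
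$$\frac{n-1}n\sum_k\frac{\pi_{n-2,k-1}(x)}{k+1}=\frac{n-1}n\int_0^1(1-t)(1-xt)^{n-2}dt=\frac{(1-x)^n-1+s}{s^2}.$$
Since $(1-x)^n\le e^{-s}$, it follows that
$$\frac{n-1}n\sum_k\frac{\pi_{n-2,k-1}(x)}{k+1}\le\frac{e^{-s}-1+s}{s^2}=\int_0^1(1-t)e^{-st}dt. \tag{17}$$
For $0\le t\le1$, we have $\mathbb Ee^{-tW}\le\cosh t\le e^{t^2/2}$ and $1-t\le e^{-t-t^2/2}$. Put $s=j+W$ in (17) and take expectations:
$$(T\rho)_j\le\int_0^1e^{-(j+1)t}dt\le\frac1{j+1}=\rho_j.$$
The right side of (17) is also at most $1/s$. With (16), this shows that $|\Delta\phi|\le\rho$ implies $|(B_n\phi)''|\le nq$.

*Part 4.* Apply part 1 to $(nx-j)^2$ and to $(nx-j)^3$. This gives
$$\sum_kA_{jk}=\frac{\sigma_j^2}2,\qquad\sum_kA_{jk}(k-j)=\frac{\sigma_j^2(1-2j/n)}6.$$
So the probability weights $2A_{jk}/\sigma_j^2$ give $k$ a mean within $1/3$ of $j$. By Jensen's inequality,
$$(A\rho)_j\ge\frac{\sigma_j^2}2\Big(\frac{v(0)}{j+4/3}+\frac{v(1)}{n-j+4/3}\Big)\ge\frac{3\sigma_j^2}{14}\Big(\frac{v(0)}j+\frac{v(1)}{n-j}\Big)=\frac3{14}v(j/n).$$

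*Part 5.* For $0<x<1$ and $0\le m\le n$,
$$\pi_{n,m}''(x)=\pi_{n,m}(x)\Big[\frac{(m-nx)^2}{\varphi^4(x)}-\Big(\frac m{x^2}+\frac{n-m}{(1-x)^2}\Big)\Big].$$
Because $(B_nv)''=0$, the two nonnegative terms in the bracket have equal sums against $v(m/n)\pi_{n,m}(x)$. With $X\sim\mathsf{Bin}(n,x)$, it follows that
$$|(B_n\phi)''(x)|\le2\,\mathbb E\Big[v\Big(\frac Xn\Big)\Big(\frac X{x^2}+\frac{n-X}{(1-x)^2}\Big)\Big]=2\Big[(n-1)q(x)+\frac{v(1)}x+\frac{v(0)}{1-x}\Big].$$
The right side is a nonnegative combination of $1/x$ and $1/(1-x)$. At $x=j/n$ it is at most $4nq(j/n)$.

Since $j-t\ge j(1-t)$ for $0\le t\le1$, we have $\mathbb E(j+W)^{-1}\le3/(2j)$. Likewise $\mathbb E(n-j-W)^{-1}\le3/(2(n-j))$. Averaging over $x=(j+W)/n$ gives
$$|(\Delta B_n\phi)_j|\le n^{-2}\cdot\tfrac32\cdot4n\,q(j/n)=6v(j/n)/\sigma_j^2.\qquad∎$$
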